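# A Sharp Computational Threshold for State-Dependent Tail-Risk Networks, Assuming Hardness of Learning With Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the functional-coefficient VAR model for dynamic quantiles, spillovers among unobserved Values-at-Risk vary smoothly with a state variable. We ask when this network can be computed from $n$ observations. We assume a fixed number of markets, bounded regressors, an i.i.d. state variable, and bounds on the conditional densities and the design. The coefficients have Hölder smoothness $\alpha>1/2$, and the network matrix has norm at most $1-(\log n)^{-a}$. For sufficiently rich classes with at least two markets, the minimax rate is $n^{-\alpha/(2\alpha+1)}$ up to logarithms, whatever $a$ is. If $a<2\alpha+1$, a sequence of linear programs attains this rate in polynomial time. If $a>2\alpha+1$ and Learning With Errors is subexponentially hard, no polynomial-time estimator is even uniformly consistent. There is no such threshold for a single market, or for the same recursion in the conditional means of bounded responses.

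**Keywords:** Computational complexity; Conditional quantile models; Dynamic financial network; Functional coefficient models; Minimax rate.

**JEL Classification:** C14, C32, C58, C63.

## 1 Introduction

Dynamic quantile models let today's Value-at-Risk (VaR) depend on yesterday's. Engle and Manganelli (2004) introduced such recursions for one series, and White, Kim and Manganelli (2015) used a vector version to measure tail dependence. Cai and Liu (2021) let the coefficients be unknown functions of an economic state variable. In their functional-coefficient VAR model for dynamic quantiles (FCVAR-DQ), the matrix $\Gamma(z)$ that multiplies the lagged VaRs is a financial network that changes with the state $z$. They sought an easily computed estimator of this network with the accuracy of one-dimensional smoothing.

The obstacle is that lagged VaRs are latent. With observed regressors, estimation is a convex problem; see Cai and Xu (2008) and Gao, Liu and Peng (2026). With latent lags and constant coefficients, a long linear quantile autoregression supplies a proxy, as in Xiao and Koenker (2009). With both latent lags and functional coefficients, the proxy depends on the whole path of the state variable, and the direct criterion is not convex. Cai and Liu (2021) use a kernel first stage, and a later version by Cai, Liu and Su (2025) uses a neural network. For latent conditional means and variances, one can simply regress, update the latent path and repeat. This idea is due to Bühlmann and McNeil (2002), and Deng, Shen and Chan (2026) proved nearly optimal rates for it. One might expect some comparably simple method to work for quantiles.

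This paper shows that the answer depends on persistence. Suppose that $\|\Gamma(z)\|\le 1-1/H$, so that $H$ is the memory of the system, and let the coefficients have smoothness $\alpha>1/2$. The critical memory is

$$H=(\log n)^{2\alpha+1}.$$

Our contributions are as follows. All of them concern a fixed number of markets, bounded regressors, an i.i.d. state variable and $H=(\log n)^a$, under the density and design bounds in Assumption A. The lower bounds also need a class rich enough to contain the two-market example of Section 3.

First, the data determine the network at the rate $n^{-\alpha/(2\alpha+1)}$, up to logarithms, for every $a$. Second, below the critical memory this rate is attained in polynomial time by linear quantile regressions that need no starting value. Third, above the critical memory no polynomial-time estimator is uniformly consistent, provided that the Learning With Errors (LWE) problem of Regev (2009) is subexponentially hard. Such an estimator cannot tell two almost unconnected markets from two markets whose lagged-VaR feedback comes almost entirely from each other. Fourth, the threshold disappears for one market and for conditional means. It is therefore a feature of networks of quantiles.

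The closest hardness result that we know is that of Diakonikolas, Kane, Manurangsi and Ren (2022) for high-dimensional halfspaces with Massart noise. Massart noise resembles a quantile restriction, because it fixes only the sign of a conditional expectation. We take from that paper, and from Bruna, Regev, Song and Tang (2021), the idea of applying rejection sampling to LWE samples. Here the dimension is fixed, and we must produce one dependent trajectory whose quantiles, given the entire past, obey the recursion exactly. Tsiamis and Pappas (2021) show that linear systems can be hard to learn, but their obstacle is a lack of information. To our knowledge, neither side of the threshold has been established before.

Section 2 gives the model, the estimator and the theorems. Section 3 constructs the hard network, and Section 4 concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For functions on $[0,1]$ we use the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and for sequences $\|f\|_n^2=n^{-1}\sum_{t=1}^n\|f_t\|^2$. The check loss $\rho_\tau(y)=y\{\tau-I(y<0)\}$ is summed over coordinates when $y$ is a vector. Constants $c,C>0$ depend only on the fixed parameters of the model class, and inequalities are asserted for large $n$. A *polynomial-time* procedure is a randomized algorithm that reads binary expansions of the data and runs in time $n^{O(1)}$. For a function estimator, this includes evaluation at a point.

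## 2 Functional-Coefficient VAR Model for Dynamic Quantiles

### 2.1 Model Setup

Fix $\tau\in(0,1)$. We observe $(u_t,Z_t,\mathbb U_{t-1})$ for $1\le t\le n$. Here $u_t\in\mathbb R^\kappa$ contains the returns, $Z_t\in[0,1]$ is the state variable, and $\mathbb U_t\in\mathbb R^{\kappa_1}$ contains covariates, such as a constant, functions of returns and exogenous variables. All three are adapted to a filtration $(\mathcal F_t)$. Put $\mathcal I_t=\sigma(\mathcal F_{t-1},Z_t)$. The vector $q_t$ of conditional $\tau$-quantiles of $u_t$ given $\mathcal I_t$ follows

$$q_t=\Gamma(Z_t)q_{t-1}+B(Z_t)\mathbb U_{t-1}=\theta(Z_t)X_t, \tag{1}$$

where $\theta=(\Gamma,B)$ and $X_t=(q_{t-1}^\top,\mathbb U_{t-1}^\top)^\top$. The initial value $q_0$ is $\mathcal F_0$-measurable and unknown. This is the first-order case of model (1) of Cai and Liu (2021), with a common state variable.

Fix $\alpha>1/2$, $a>0$, $\nu>0$ and $L\ge1$. Set $H=(\log n)^a$ and $\varepsilon_n=n^{-\alpha/(2\alpha+1)}$.

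**Assumption A.**

**A1:** *Each entry of $\theta$ has derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ bounded by $L$. The last of these is Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $L$. Also, $\|\Gamma\|_\infty\le1-1/H$.*

**A2:** *$Z_t$ is independent of $\mathcal F_{t-1}$. Its density does not depend on $t$ and takes values in $[1/L,L]$.*

**A3:** *$\|X_t\|\le L$. With probability at least $1-1/n$, the smallest eigenvalue of $n^{-1}\sum_tX_tX_t^\top$ is at least $H^{-\nu}$.*

**A4:** *$P(u_{ti}\le q_{ti}\mid\mathcal I_t)=\tau$. Within distance $1/L$ of $q_{ti}$, the conditional law of $u_{ti}$ has a density with values in $[1/L,L]$.*

Let $\mathcal M_n(a)$ be the set of models satisfying Assumption A. "With high probability" means with probability tending to one uniformly over $\mathcal M_n(a)$. We call the class *rich* if $\kappa_1\ge\kappa\ge2$, $\nu\ge4$ and $L\ge L_0$, where $L_0$ is a sufficiently large constant depending on $(\alpha,\tau,\kappa,\kappa_1)$.

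**Remark 2.1.** *(Scope).* No stationarity, mixing or moment condition is imposed on the returns. A2 holds, after rescaling, in the simulation design of Cai and Liu (2021). A3 allows the variation of the regressors to shrink as a power of $H$. This is natural, since bounded inputs of size $1/H$ already suffice to move a system with memory $H$ by a constant amount.

### 2.2 Properties of the FCVAR-DQ Model

Iterating (1) gives, for $t\ge m$,

$$q_t=\sum_{l=0}^{m-1}\Gamma(Z_t)\cdots\Gamma(Z_{t-l+1})B(Z_{t-l})\mathbb U_{t-l-1}+O(e^{-m/H}). \tag{2}$$

**Remark 2.2.** *(Path dependence).* Equation (11) of Cai and Liu (2021) treats the coefficients in (2) as functions of $Z_t$ alone. That is accurate for a slowly moving state such as rescaled time, but not under A2. For example, with $\kappa=\kappa_1=1$ and $B=1$, the coefficient of $\mathbb U_{t-3}$ is $\Gamma(Z_t)\Gamma(Z_{t-1})$.

A tensor-product sieve for (2) has a size that is exponential in $H$. We construct a much smaller one.

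For $j$ a power of two, let $\mathcal P_j$ be the piecewise polynomials of degree less than $\lceil\alpha\rceil$ on $j$ equal bins. Coefficients always refer to the basis of Legendre polynomials on each bin, scaled to have supremum norm one. Let $\Pi_j$ be the orthogonal projection on $\mathcal P_j$, applied entrywise to matrices. Equivalence of norms on each bin and Taylor's formula give

$$\|\Pi_jf\|_\infty\le C\min\{\|f\|_\infty,\ j^{1/2}\|f\|_2\},\qquad \|\theta-\Pi_j\theta\|_\infty\le Cj^{-\alpha}. \tag{3}$$

We project under Lebesgue measure unless stated otherwise. The bounds (3) also hold for projections under the law of $Z_t$.

Let $\zeta=\exp\{-(\log\log n)^2\}$, which is smaller than every power of $1/\log n$. Choose powers of two $K_0\asymp H^{1/(2\alpha+1)}$ and $J_1\asymp\zeta^{-2}$, except that $K_0=1$ when $\kappa=1$. Put

$$m=\lceil H\log(1/\zeta)\rceil,\qquad d=\lceil K_0\log^2(1/\zeta)\rceil .$$

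Let $\mathcal G$ be the set of $\kappa\times\kappa$ matrices over $\mathcal P_{K_0}$ whose coefficients are multiples of $\zeta$ in $[-1/\zeta,1/\zeta]$. Call a matrix function *elementary* if it has one nonzero entry and that entry is a basis function of $\mathcal P_{J_1}$. For each $G\in\mathcal G$ and $0\le l<m$, list the entries of all products

$$N_1(Z_t)\cdots N_l(Z_{t-l+1})\,\xi(Z_{t-l})\,\mathbb U_{t-l-1,j}, \tag{4}$$

where $j\le\kappa_1$, $\xi$ is a basis function of $\mathcal P_{J_1}$, at most $d$ of the $N_i$ are elementary, and the other $N_i$ equal $G$. Clip these entries at $\pm n^{1/10}$ and collect them in $W_t\in\mathbb R^D$. Set $W_t=0$ for $t<m$. Counting gives $D\le(3\zeta^{-2})^{CK_0}(CmJ_1)^{d+2}$, so

$$\log D\le CK_0(\log\log n)^6. \tag{5}$$

**Proposition 2.1.** *Suppose that Assumption A holds and that $a<2\alpha+1$ or $\kappa=1$. Then $D=n^{o(1)}$, and there is a nonrandom matrix $A^\circ$, with entries at most $n^{1/10}$ in absolute value, such that*

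$$n^{-1}\sum_{t=1}^nE\|q_t-A^\circ W_t\|\le Cm^2\zeta .$$

The critical exponent comes from balancing two costs. Enumerating the coarse part of $\Gamma$ on $K$ bins costs about $e^K$. The remainder has size $K^{-\alpha}$ and is orthogonal to the coarse part. It therefore enters a product of length $H$ only about $HK^{-2\alpha}$ times. The two costs agree when $K=H^{1/(2\alpha+1)}$. The orthogonal expansion used here is in the spirit of Hoeffding (1948), and fitting a low-degree expansion by a linear program is familiar from Kalai, Klivans, Mansour and Servedio (2008).

### 2.3 Three-stage Estimation Procedure

Take a power of two $J\asymp n^{1/(2\alpha+1)}$. Let $\Theta$ be the polytope of $\kappa\times(\kappa+\kappa_1)$ matrices $\vartheta=(\Gamma_\vartheta,B_\vartheta)$ over $\mathcal P_J$ defined as follows. The coefficients of $\Pi_1\vartheta$ are bounded by $C_0$, and those of $\Pi_{2j}\vartheta-\Pi_j\vartheta$ are bounded by $C_0j^{-\alpha}$ for $j=1,2,4,\dots,J/2$. By (3), we can fix $C_0$ so that $\theta_J=\Pi_J\theta$ always lies in $\Theta$.

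Define the filter and its linearization at $\vartheta'$, both started from zero, by

$$\begin{aligned}
q_t(\vartheta)&=\Gamma_\vartheta(Z_t)q_{t-1}(\vartheta)+B_\vartheta(Z_t)\mathbb U_{t-1},\\
q_t(\vartheta;\vartheta')&=\Gamma_{\vartheta'}(Z_t)q_{t-1}(\vartheta;\vartheta')+(\Gamma_\vartheta-\Gamma_{\vartheta'})(Z_t)q_{t-1}(\vartheta')+B_\vartheta(Z_t)\mathbb U_{t-1}.
\end{aligned}$$

The second is affine in $\vartheta$.

**Step One:** Minimize $\sum_t\rho_\tau(u_t-AW_t)$ subject to $\max|A_{ij}|\le n^{1/10}$. Put $\hat q_t=\hat AW_t$ and $\hat X_t=(\hat q_{t-1}^\top,\mathbb U_{t-1}^\top)^\top$.

**Step Two:** Let $\hat\theta_0$ minimize $\sum_t\rho_\tau\{u_t-\vartheta(Z_t)\hat X_t\}$ over $\Theta$.

**Step Three:** For $j=1,\dots,\lceil\log n\rceil$, let $\hat\theta_j$ minimize $\sum_t\rho_\tau\{u_t-q_t(\vartheta;\hat\theta_{j-1})\}$ over $\Theta$. Call the last iterate $\hat\theta$.

Step Three is a successive linearization of the kind used by Koenker and Park (1996). Every step is a linear program, and solving it to accuracy $n^{-2}$ leaves all our bounds unchanged. When $D\le n$, the whole procedure runs in polynomial time.

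### 2.4 Large Sample Theory

We first ignore computation. Let $\Theta^\circ=\{\vartheta\in\Theta:\|\Gamma_\vartheta\|_\infty\le1-1/(2H)\}$, and let $\tilde\theta$ be a global minimizer of $\sum_t\rho_\tau\{u_t-q_t(\vartheta)\}$ over $\Theta^\circ$.

**Theorem 2.1.** *(Statistical rate) For every $a>0$, under Assumption A, $\|\tilde\theta-\theta\|_2\le(\log n)^C\varepsilon_n$ with high probability. If the class is rich, every estimator $\check\Gamma$ satisfies*

$$\sup_{\mathcal M_n(a)}P(\|\check\Gamma-\Gamma\|_2\ge c\,\varepsilon_n)\ge1/2 .$$

**Theorem 2.2.** *(Below the threshold) Let $a<2\alpha+1$. The three-stage estimator runs in polynomial time. Under Assumption A, $\|\hat\theta-\theta\|_2\le(\log n)^C\varepsilon_n$ with high probability.*

For the converse, draw a secret $s$ uniformly from $\{-1,1\}^K$. A *structured sample* is a pair $(x,y)$ in which $x$ is uniform on $[0,1)^K$ and $y=\langle s,x\rangle+e \bmod 1$, with independent $e\sim\mathcal N(0,1/100)$. In an *unstructured sample*, $y$ is uniform and independent of $x$.

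**Assumption B.** *(Subexponential hardness of LWE) Fix any $b<1$ and any sequence of randomized, possibly nonuniform, algorithms with running time at most $\exp(K^b)$. Their acceptance probabilities on independent structured samples with a common secret, and on independent unstructured samples, differ by $o(1)$ as $K\to\infty$.*

**Remark 2.3.** *(On Assumption B).* Diakonikolas et al. (2022, Section 2) deduce the subexponential hardness of this form of LWE from that of standard LWE, using reductions of Micciancio (2018) and Gupte, Vafa and Vaikuntanathan (2022). They do so even for polynomially small noise, and adding noise can only make the problem harder.

**Theorem 2.3.** *(Above the threshold) Let $a>2\alpha+1$, let the class be rich, and suppose that Assumption B holds. Every polynomial-time estimator $\check\Gamma$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n(a)}E\min\{1,\|\check\Gamma-\Gamma\|_2\}\ge1/2 .$$

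*More precisely, $\mathcal M_n(a)$ contains two finite families on which the leading $2\times2$ block of $\Gamma$ converges uniformly to*

$$\begin{pmatrix}1&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

*respectively, with the following property. There is a law $P_0$ under which the first two return series are i.i.d. uniform noise, independent of all other data. The rejection probability of any polynomial-time test, averaged over either family, differs from that under $P_0$ by $o(1)$.*

The next theorem identifies two features of the model that the barrier requires.

**Theorem 2.4.** *(No threshold) For every $a>0$, a polynomial-time estimator of $\theta$ has $L_2$ error at most $(\log n)^C\varepsilon_n$ with high probability in each of the following cases:*

*(i) Assumption A holds and $\kappa=1$;*

*(ii) A1–A3 hold, and A4 is replaced by $E(u_t\mid\mathcal I_t)=q_t$ and $\|u_t\|\le L$.*

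Part (ii) adapts the iteration of Bühlmann and McNeil (2002) and the uniform martingale argument of Deng et al. (2026). We include it for comparison.

## 3 A Network That Looks Like White Noise

Let $\kappa=\kappa_1=2$ and identify $\mathbb R^2$ with $\mathbb C$.

### 3.1 The Quantile Recursion

Fix an integer $M$ with $4e^2M^{-1/2}\le1/120$. Put

$$\lambda=1-\frac1H,\quad k=\Big\lfloor\frac H{2M}\Big\rfloor,\quad \beta=\lambda^k,\quad K=\Big\lfloor\frac{H^{1/(2\alpha+1)}}{\log H}\Big\rfloor,\quad \delta=\frac{c_1}{Kk},$$

where $c_1>0$ is a small constant chosen after $M$. Then

$$\beta^M\ge1/2,\qquad \beta\le e^{-1/(3M)},\qquad k\ge cK^{2\alpha+1}\log^2H. \tag{6}$$

Let $\varphi$ be a piecewise polynomial of class $C^{\lceil\alpha\rceil}$ on $\mathbb R$, supported in $[0,1]$, with $\varphi(y)=y$ on $[1/4,3/4]$. Define $\psi(z)\in\mathbb R^K$ by $\psi_i(z)=K^{-\alpha}\varphi(Kz-i+1)$. For $s\in\{-1,1\}^K$ and $\omega\in\{K^{-1/2},\pi/2\}$, let

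$$\Omega(z)=\omega+2\pi\langle s,\psi(z)\rangle .$$

Let $(Z_t)_{t\in\mathbb Z}$ be i.i.d. uniform, and let $q_t$ be the bounded solution of

$$q_t=\lambda e^{\mathrm i\Omega(Z_t)}q_{t-1}+\delta\,I(k\text{ divides }t). \tag{7}$$

Thus $\Gamma(z)$ is a damped rotation, and $\mathbb U_{t-1}=(1,I(k\text{ divides }t))^\top$ consists of a constant and a calendar dummy. The two values of $\omega$ give the two families in Theorem 2.3.

Call $\{(b-1)k+1,\dots,bk\}$ *block $b$*. For a date $t$, let $b=\lfloor t/k\rfloor$ and

$$\chi_0=\prod_{bk<t'\le t}e^{\mathrm i\Omega(Z_{t'})},\qquad \chi_l=\prod_{(b-l)k<t'\le bk}e^{\mathrm i\Omega(Z_{t'})}\quad(l\ge1).$$

Then

$$q_t=\delta\lambda^{t-bk}\chi_0\Big(1+\sum_{l\ge1}\beta^l\chi_l\Big),\qquad |q_t|\le C\delta. \tag{8}$$

Products over whole blocks behave like LWE samples. The short product $\chi_0$ does not, and it would reveal $s$. We cancel the term that contains $\chi_0$ alone by using the real weight

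$$w_t=1-c_*\operatorname{Im}\prod_{l=1}^M\big(1+\mathrm iM^{-1/2}\operatorname{Re}\chi_l\big),\qquad c_*=\frac{2M^{1/2}}{\sum_{l=1}^M\beta^l}\le4M^{-1/2}. \tag{9}$$

Products of this form go back to Salem and Zygmund (1947). The product in (9) has modulus at most $e^2$, even if the $\chi_l$ are replaced by numbers of modulus at most 2. Hence $|w_t-1|\le1/120$.

### 3.2 The Returns

Under $P_0$, all return coordinates are i.i.d. uniform on $[-\tau,1-\tau]$ and independent of $(Z_t)$. We define the law $P_{\omega,s}$ through its likelihood ratio with respect to $P_0$.

Call $\{(r-1)Kk+1,\dots,rKk\}$ *epoch $r$*. We generate returns for epochs $1,\dots,N$, where $N=\lceil n/(Kk)\rceil$, and discard dates after $n$. An epoch contains $\ell=2Kk$ scalar returns. Put $p=\min(\tau,1-\tau)/(4\ell)$ and

$$(h_0(v),h_1(v))=\begin{cases}(\tau,\,-1)/(\tau-p),&-\tau\le v<-p,\\ (0,\,0),&|v|\le p,\\ (1-\tau,\,1)/(1-\tau-p),&p<v\le1-\tau.\end{cases}$$

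Within epoch $r$, list the scalar returns in time order as $v_1,\dots,v_\ell$. Let $\mu_j$ be the coordinate of (7) that corresponds to $v_j$, and let $w_{(j)}$ be the weight (9) at that date. Starting from $A_{r,0}=1$ and $S_{r,0}=0$, define

$$\begin{aligned}
A_{r,j}&=h_0(v_j)A_{r,j-1},\\
S_{r,j}&=h_0(v_j)S_{r,j-1}+\{1-h_0(v_j)\}(w_{(j)}-1)+h_1(v_j)w_{(j)}\mu_j .
\end{aligned} \tag{10}$$

Write $A_r=A_{r,\ell}$ and $S_r=S_{r,\ell}$. With $S_0=0$ and $\Lambda_{-1}=\Lambda_0=1$, set

$$\Lambda_r=\Lambda_{r-1}+A_rS_{r-1}\Lambda_{r-2},\qquad \mathcal L_{r,j}=\Lambda_{r-1}(1+S_{r,j})+A_{r,j}S_{r-1}\Lambda_{r-2}. \tag{11}$$

Note that $\mathcal L_{1,0}=1$ and $\mathcal L_{r+1,0}=\mathcal L_{r,\ell}$. Under $P_{\omega,s}$, the density of $v_j$, given the states and all earlier scalar returns, is $\mathcal L_{r,j}/\mathcal L_{r,j-1}$. This density involves no future states.

The recursion (11) never multiplies signals from the same epoch or from adjacent epochs. This matters because a product such as $q_t\bar q_{t-1}$ would again reveal $s$.

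**Proposition 3.1.** *The law $P_{\omega,s}$ is well defined. Its conditional densities lie in $[3/5,5/3]$ on $[-\tau,1-\tau]$, and its conditional $\tau$-quantiles are exactly (7). It belongs to $\mathcal M_n(a)$ if the class is rich.*

**Proposition 3.2.** *Let $a>2\alpha+1$. There is an algorithm with running time $n^{O(1)}$ that is given $\omega$ and LWE samples of dimension $K$, and that outputs a data set of length $n$. On structured samples with secret $s$, its output is within total variation distance $o(1)$ of $P_{\omega,s}$, uniformly in $s$. On unstructured samples, its output is within $o(1)$ of $P_0$. Distances refer to data truncated to any prescribed polynomial number of bits.*

## 4 Conclusion

Under Assumptions A and B, and for rich classes, the exponent $2\alpha+1$ separates memories at which a state-dependent tail-risk network can be estimated almost optimally in polynomial time from memories at which no polynomial-time estimator is uniformly consistent. The statistical rate is the same on both sides, up to logarithms. Above the threshold, a guarantee for a feasible method must therefore use more structure than the quantile recursion and Assumption A provide.

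The results have limits. The lower bound is a worst-case statement. Its example uses signed spillovers, a calendar dummy, quantile movements of inverse polylogarithmic size, and discontinuous history-dependent densities. The upper bound is asymptotic, and the sieve (4) is too large for practical use as it stands. The boundary case $a=2\alpha+1$, and the location of the threshold for serially dependent state variables, remain open.

## Appendix: Mathematical Proofs

We write $x\lesssim y$ for $x\le(\log n)^Cy$, and $\vartheta X$ for the sequence $\vartheta(Z_t)X_t$. Auxiliary symbols are local to each proof.

### Proof of Proposition 2.1

In both cases, (5) gives $D=n^{o(1)}$, and also $d=o(\log n)$.

In this proof, projections are taken under the law of $Z_t$. Choose $G\in\mathcal G$ with $\|G-\Pi_{K_0}\Gamma\|_\infty\le C\zeta$, and put

$$\Delta=\Pi_{J_1}\Gamma-\Pi_{K_0}\Gamma,\qquad \bar\Gamma=G+\Delta,\qquad \bar B=\Pi_{J_1}B .$$

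Since $\alpha>1/2$, (3) gives $\|\bar\Gamma-\Gamma\|_\infty+\|\bar B-B\|_\infty\le C\zeta$. In particular, $\|\bar\Gamma\|_\infty\le1$. Replacing $(\Gamma,B)$ by $(\bar\Gamma,\bar B)$ in (2) and dropping the remainder changes $q_t$ by at most $Cm^2\zeta$.

Every entry of $\Delta$ is orthogonal to every entry of $G$. Hence $E\,G^\top G\preceq E\,\bar\Gamma^\top\bar\Gamma\preceq I$. Also, $E\,\Delta^\top\Delta\preceq\sigma^2I$ with $\sigma^2=CK_0^{-2\alpha}$. Expand

$$\bar\Gamma(Z_t)\cdots\bar\Gamma(Z_{t-l+1})=\sum_{S\subset\{1,\dots,l\}}Q_S,$$

where $Q_S$ has $\Delta$ in the positions in $S$ and $G$ elsewhere.

If $S\ne S'$, integrate first over the state at a position where they differ. This gives $E\operatorname{tr}(Q_S^\top Q_{S'})=0$. Integrating the factors one at a time gives $E\|Q_S\|_F^2\le\kappa\sigma^{2|S|}$, where $\|\cdot\|_F$ is the Frobenius norm. For $\kappa\ge2$ we have $m\sigma^2\le CK_0\log(1/\zeta)=o(d)$, and therefore

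$$E\Big\|\sum_{|S|>d}Q_S\Big\|_F^2\le\kappa\sum_{j>d}\binom lj\sigma^{2j}\le\kappa2^{-d}(1+2\sigma^2)^m\le\zeta^2. \tag{12}$$

For $\kappa=1$, put $v=1-E\Gamma^2\ge1/H$. If $\Gamma$ has constant sign, then $\operatorname{Var}\Gamma\le E(1-|\Gamma|)^2\le v$. Otherwise $\Gamma$ has a zero, and A1 and A2 give $v\ge c$. In either case $E\Delta^2\le\operatorname{Var}\Gamma\le Cv$, while $EG^2+E\Delta^2=E\bar\Gamma^2\le1-v/2$. Thus $EG^2+(1+c)E\Delta^2\le1$ for a small $c>0$. The left side of (12) is then at most

$$(1+c)^{-d}\{EG^2+(1+c)E\Delta^2\}^l\le\zeta^2 .$$

So in both cases, dropping the terms with $|S|>d$ costs at most $Cm\zeta$ in mean. Expand $\Delta$ and $\bar B$ in the basis of $\mathcal P_{J_1}$, in which their coefficients are bounded. The remaining terms become a linear combination of the regressors (4), with coefficients at most $C^{d+1}=n^{o(1)}$.

Each regressor used has second moment at most $C$, because each of its matrix factors satisfies $E\,N_i^\top N_i\preceq I$. Clipping therefore costs at most $DC^{d+2}n^{-1/10}\le\zeta$ in mean. The dates $t<m$ contribute at most $Cm/n$. □

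### Two lemmas

For an $\mathcal I_t$-measurable sequence $f_t$, put

$$\Delta_t(f)=\rho_\tau(u_t-f_t)-\rho_\tau(u_t-q_t),\quad \hat R(f)=\frac1n\sum_t\Delta_t(f),\quad R(f)=\frac1n\sum_tE\{\Delta_t(f)\mid\mathcal I_t\}.$$

Write $e=f-q$, and let $F_{ti}$ be the conditional distribution function of $u_{ti}$. Then

$$R(f)=n^{-1}\sum_{t,i}\int_0^{e_{ti}}\{F_{ti}(q_{ti}+v)-\tau\}\,dv .$$

We use this formula to define $R$ at data-dependent sequences. By A4,

$$R(f)\asymp n^{-1}\sum_{t,i}\min(e_{ti}^2,|e_{ti}|). \tag{13}$$

**Lemma A.1.** *Let $f_t(b)$ be $\mathcal I_t$-measurable, with $b$ in a nonrandom subset of $[-n,n]^{d_0}$. Suppose that $\|f_t(b)\|\le V$ and that $f_t$ is $V_1$-Lipschitz in $b$ for the maximum norm, where $V,V_1\ge1$. Fix $\eta\in(0,1/2]$. With probability at least $1-2/n$, for all $b$,*

$$|\hat R(f(b))-R(f(b))|\le\eta R(f(b))+\frac{CVd_0\log(nV_1)}{\eta n}.$$

*In the setting of Theorem 2.4(ii), the same holds for squared loss when $V\le C$, with $R(f)=\|f-q\|_n^2$.*

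*Proof.* Fix $b$. We have $|\Delta_t|\le C\|e_t\|\le CV$, and $E(\Delta_t^2\mid\mathcal I_t)\le C\|e_t\|^2\le CV\,E(\Delta_t\mid\mathcal I_t)$. For $|x|\le c/V$, the process

$$\exp\Big[x\sum_{t'\le t}\{\Delta_{t'}-E(\Delta_{t'}\mid\mathcal I_{t'})\}-x^2\sum_{t'\le t}E(\Delta_{t'}^2\mid\mathcal I_{t'})\Big]$$

is a supermartingale. Take $x=\pm c\eta/V$. Apply Markov's inequality and a union bound over a net of mesh $1/(nV_1)$, which has at most $(Cn^2V_1)^{d_0}$ points. Passing from the net to all $b$ changes $\hat R$ and $R$ by $O(1/n)$. □

Suppose that $\hat f$ minimizes $\hat R$ over a possibly random part of the family that contains $f^\circ$. With $\eta=1/2$, the lemma gives

$$R(\hat f)\le3R(f^\circ)+CVd_0\log(nV_1)/n. \tag{14}$$

If $V\lesssim1$, $d_0\le CJ$ and $V_1\le n$, then (13) and $J/n\asymp\varepsilon_n^2$ turn this into

$$\|\hat f-q\|_n\lesssim\|f^\circ-q\|_n+\varepsilon_n. \tag{15}$$

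**Lemma A.2.** *Under A1–A3, with high probability, every $\vartheta\in\Theta$ satisfies*

$$\|\vartheta-\theta\|_2\lesssim\|(\vartheta-\theta)X\|_n+\varepsilon_n,\qquad \|(\vartheta-\theta)(Z)\|_n\le C(\|\vartheta-\theta\|_2+\varepsilon_n).$$

*Moreover, $\|\vartheta-\theta\|_\infty\le C\|\vartheta-\theta\|_2^{\gamma}$, where $\gamma=2\alpha/(2\alpha+1)>1/2$.*

*Proof.* Let $\xi$ be the vector of basis functions on one of the $J$ bins, and consider

$$\frac Jn\sum_tX_tX_t^\top\otimes\xi(Z_t)\xi(Z_t)^\top .$$

Since $X_t$ is $\mathcal F_{t-1}$-measurable, A2 and A3 show that the compensator of this matrix is at least $cH^{-\nu}I$ with probability at least $1-1/n$. Before multiplication by $J/n$, each centered entry is a martingale with bounded increments and total conditional variance at most $Cn/J$. By Freedman's (1975) inequality, with high probability all these matrices are within $C(J\log n/n)^{1/2}=o(H^{-\nu})$ of their compensators.

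The same argument with $X_t$ replaced by 1 gives an upper bound $CI$. This proves the first two claims with $\theta_J$ in place of $\theta$, and $\|\theta_J-\theta\|_\infty\le C\varepsilon_n$.

Finally, (3) and the definition of $\Theta$ give $\|\vartheta-\theta\|_\infty\le Cj^{1/2}\|\vartheta-\theta\|_2+Cj^{-\alpha}$ for every power of two $j$. Optimizing over $j$ gives the last claim. □

We also use a stability bound. If $\vartheta\in\Theta^\circ$ and $x_t=\Gamma_\vartheta(Z_t)x_{t-1}+y_t$, then summing a geometric series gives

$$\|x_t\|\le2H\max_{t'}\|y_{t'}\|+e^{-t/(2H)}\|x_0\|,\qquad \|x\|_n\le2H(\|y\|_n+n^{-1/2}\|x_0\|). \tag{16}$$

Elements of $\Theta$ are uniformly bounded. Hence, for $\vartheta'\in\Theta^\circ$ and $\vartheta\in\Theta$, the sequences $q_t(\vartheta')$ and $q_t(\vartheta;\vartheta')$ are bounded by $CH^2$ and are $CH^3$-Lipschitz in the coefficients. So (15) applies to both families.

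### Proof of Theorem 2.1

The error $b_t=q_t(\vartheta)-q_t$ satisfies

$$b_t=\Gamma_\vartheta(Z_t)b_{t-1}+(\vartheta-\theta)(Z_t)X_t,\qquad b_0=-q_0. \tag{17}$$

We have $\theta_J\in\Theta^\circ$, and (16) gives $\|q(\theta_J)-q\|_n\lesssim\varepsilon_n$. By (15), $\|q(\tilde\theta)-q\|_n\lesssim\varepsilon_n$. Then (17) gives $\|(\tilde\theta-\theta)X\|_n\lesssim\varepsilon_n$, and Lemma A.2 proves the upper bound.

For the lower bound, use (7) with $\omega=\pi/2$. Keep $k$ and $\delta$, but define $\psi$ with $K_1=\lceil C_1n^{1/(2\alpha+1)}\rceil$ bins. Let the coordinates of $u_t-q_t$ be independent unit-variance normal variables with $\tau$-quantile zero. Then A4 holds. The verification of A1–A3 and the extension to larger $(\kappa,\kappa_1)$, both given in the proof of Proposition 3.1, apply unchanged.

By (16), two sign vectors give quantile paths that differ by at most $CH\delta K_1^{-\alpha}\le CK_1^{-\alpha}$. The Kullback–Leibler divergences are therefore at most $CnK_1^{-2\alpha}\le CC_1^{-2\alpha-1}K_1$, even if all presample states are revealed. The Varshamov–Gilbert bound supplies $2^{K_1/8}$ sign vectors at mutual Hamming distance at least $K_1/8$. Their network matrices are at least $cK_1^{-\alpha}$ apart in $L_2$. For large $C_1$, Fano's inequality gives the claim; see Tsybakov (2009, Chapter 2). □

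### Proof of Theorem 2.2

The running time follows from $D=n^{o(1)}$. All statements below hold on one event of high probability.

*Step One.* By Proposition 2.1, (13) and Markov's inequality, $R(A^\circ W)\le\zeta^{1/2}$. Apply (14) with $V=V_1=n^{3/10}$ and $d_0=\kappa D$. This gives $R(\hat q)\le C\zeta^{1/2}$. By (13) and the Cauchy–Schwarz inequality,

$$n^{-1}\sum_t\|\hat X_t-X_t\|\le C\zeta^{1/4}.$$

*Step Two.* The check loss is Lipschitz, so $\hat R(\hat\theta_0X)\le\hat R(\theta_JX)+C\zeta^{1/4}$. Lemma A.1 for the family $\{\vartheta X:\vartheta\in\Theta\}$ gives $\|(\hat\theta_0-\theta)X\|_n\le C\zeta^{1/8}$. Since $\gamma>1/2$, Lemma A.2 yields $\|\hat\theta_0-\theta\|_\infty\le\zeta^{1/16}$.

*Step Three.* Let the current iterate $\vartheta'$ satisfy $r=\|\vartheta'-\theta\|_\infty\le\zeta^{1/16}$. Then $\vartheta'\in\Theta^\circ$. Put $b_t=q_t(\vartheta')-q_t$ and $e_t(\vartheta)=q_t(\vartheta;\vartheta')-q_t$. By (16) and (17),

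$$\|b_t\|\le CHr+Ce^{-t/(2H)} .$$

Subtracting (1) from the linearized filter gives the identity

$$e_t(\vartheta)=\Gamma_{\vartheta'}(Z_t)e_{t-1}(\vartheta)+(\Gamma_\vartheta-\Gamma_{\vartheta'})(Z_t)b_{t-1}+(\vartheta-\theta)(Z_t)X_t. \tag{18}$$

At $\vartheta=\theta_J$, (16) and (18) give $\|e(\theta_J)\|_n\lesssim r^2+\varepsilon_n$. The bound (15) holds simultaneously for all $\vartheta'\in\Theta^\circ$. Hence the next iterate $\vartheta''$ satisfies $\|e(\vartheta'')\|_n\lesssim r^2+\varepsilon_n$.

Now solve (18) for its last term at $\vartheta=\vartheta''$ and apply Lemma A.2:

$$\|\vartheta''-\theta\|_2\lesssim r^2+\varepsilon_n+r\|\vartheta''-\theta\|_2 .$$

Because $r$ is smaller than every power of $1/\log n$, the last term can be absorbed. Thus

$$\|\vartheta''-\theta\|_2\lesssim r^2+\varepsilon_n,\qquad \|\vartheta''-\theta\|_\infty\le\max(r,\varepsilon_n^{1/2})^{\gamma+1/2}. \tag{19}$$

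The second bound uses Lemma A.2 and $2\gamma>\gamma+1/2$.

Since $\gamma+1/2>1$, the condition $r\le\zeta^{1/16}$ is preserved. After $O(\log\log n)$ iterations we have $r\le\varepsilon_n^{1/2}$, and this persists. The first bound in (19) then proves the theorem. □

### Proof of Proposition 3.1

*Positivity.* We have $0\le h_0\le1+1/(2\ell)$, so a product of at most $\ell$ values of $h_0$ is at most 2. When (10) is unrolled, all terms before the last $v_i\in[-p,p]$ vanish. Therefore

$$\sum_{i\le j}|1-h_0(v_i)|\prod_{i<i'\le j}h_0(v_{i'})\le3,\qquad \sum_{i\le j}|h_1(v_i)|\prod_{i<i'\le j}h_0(v_{i'})\le C\ell. \tag{20}$$

For small $c_1$, it follows that $|S_{r,j}|\le3/120+C\ell\delta\le1/20$, and also that $|\mu_j|\le p$.

By induction, $\Lambda_r/\Lambda_{r-1}\in[4/5,6/5]$, because $|A_rS_{r-1}\Lambda_{r-2}/\Lambda_{r-1}|\le1/8$. Hence $\mathcal L_{r,j}/\Lambda_{r-1}\in[3/4,5/4]$, and $\mathcal L_{r,j}/\mathcal L_{r,j-1}\in[3/5,5/3]$.

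*The quantile.* By (10) and (11), as a function of $v=v_j$,

$$\frac{\mathcal L_{r,j}}{\mathcal L_{r,j-1}}=h_0(v)+\frac{\Lambda_{r-1}w_{(j)}}{\mathcal L_{r,j-1}}\{1-h_0(v)+\mu_jh_1(v)\}.$$

Since $\int h_0=1$ and $\int h_1=0$, this is a density. Its distribution function at $x\in[-p,p]$ is

$$\tau+\frac{\Lambda_{r-1}w_{(j)}}{\mathcal L_{r,j-1}}(x-\mu_j).$$

So its $\tau$-quantile is $\mu_j$. For the second coordinate of $u_t$, this conclusion and the density bounds survive averaging over the first coordinate. This proves A4 for the filtration generated by the data and the presample states.

*Conditions A1–A3.* The bumps $\psi_i$ live on different bins and have the Hölder scaling, so A1 holds for large $L_0$. A2 and the bound on $X_t$ are immediate.

For the eigenvalue bound, (7) gives $|q_{bk}|+|q_{(b-1)k}|\ge\delta$. Thus, for at least one of any two consecutive values of $b$, we have $|q_t|\ge\delta/4$ throughout $bk\le t<(b+1)k$. On this stretch the argument of $q_t$ advances by steps in $[\omega/2,2\pi/3]$, since $K^{-\alpha}=o(\omega)$. As $k\omega\to\infty$, it repeatedly passes within $\pi/3$ of every direction.

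Take $y=(y_q,y_1,y_2)\in\mathbb R^2\times\mathbb R\times\mathbb R$, and put $x=|y_1|+\delta\|y_q\|/8$. Some date of the stretch has dummy zero and $|y^\top X_t|\ge x$. At a date with dummy one, $|y^\top X_t|\ge|y_2|-Cx$. Hence any $4k$ consecutive dates contribute at least $c\delta^2\|y\|^2$ to $\sum_t(y^\top X_t)^2$. The smallest eigenvalue in A3 is therefore at least

$$c\delta^2/k\ge cK^{-2}H^{-3}\ge2H^{-4}.$$

*Larger systems.* If $\kappa_1\ge\kappa\ge2$, let the additional covariates be i.i.d. random signs, independent of everything above. For $3\le i\le\kappa$, put $q_{ti}=\mathbb U_{t-1,i}$, and let $u_{ti}-q_{ti}$ be independent and uniform on $[-\tau,1-\tau]$. The new diagonal entries of the design matrix equal one. By Azuma's inequality, the new off-diagonal entries are $O\{(\log n/n)^{1/2}\}$ with probability at least $1-1/n$. So Assumption A still holds. The added series can be simulated without knowing $s$. □

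### Proof of Proposition 3.2

Call a state $Z$ *central* in bin $i$ if $KZ-i+1\in[1/4,3/4]$. Call a block *good* if every bin contains at least $k/(4K)$ central states. By Chernoff's bound and (6), a block of i.i.d. uniform states fails to be good with probability at most $Ke^{-k/(16K)}\le e^{-2K}$.

**Lemma A.3.** *Let $x_0\in\mathbb R^K$ and $\sigma\in\{-1,1,2\}$ be given. From LWE samples one can generate i.i.d. uniform $Z=(Z_1,\dots,Z_k)$ and a complex label $Y$ with $|Y|\le2$, such that on structured samples*

$$E(Y\mid Z)=I(\text{the block is good})\exp\Big\{2\pi\mathrm i\Big\langle s,\ x_0+\sigma\sum_{j=1}^k\psi(Z_j)\Big\rangle\Big\},$$

*and on unstructured samples $E(Y\mid Z)=0$.*

*Proof.* Draw a preliminary block. If it is not good, output it with $Y=0$. Otherwise retain the noncentral states and the bins of the central states, and forget the positions of the central states.

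Given the retained information, the vector $T=x_0+\sigma\sum_j\psi(Z_j)\bmod1$ has independent coordinates. Its $i$th coordinate is a constant plus a sum of $n_i\ge k/(4K)$ independent uniform variables on intervals of length $\iota=|\sigma|K^{-\alpha}/2<1$. Let $g_i$ be its density on the circle.

We use the inequality $(\sin x/x)^2\le(1+x^2/3)^{-1}$. The Fourier series of $g_i$ gives

$$\|g_i-1\|_\infty\le\sum_{l\ne0}(1+l^2\iota^2)^{-n_i/2}\le4\iota^{-2}(1+\iota^2)^{1-n_i/2}\le1/K,$$

because $n_i\iota^2\ge c\log^2H$ by (6). Hence $g=\prod_ig_i\le3$.

Read LWE samples $(x,y)$, accepting each with probability $g(x)/3$, until one is accepted. The accepted $x$ has density $g$, and the law of $y$ given $x$ is unchanged.

Now draw the central positions from their conditional law given $T=x$. To do this in bin $i$, draw all but one of them uniformly. Accept if the last one can be placed centrally so that $T_i=x_i$, and otherwise repeat. Each attempt succeeds with probability $\iota g_i(x_i)\ge\iota/2$.

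The resulting block has the i.i.d. uniform law. Put $Y=e^{\pi^2/50}e^{2\pi\mathrm iy}$. The claims follow because the LWE noise has characteristic function $e^{-\pi^2/50}$ at $2\pi$. □

We now prove the proposition in four steps. Since $a>2\alpha+1$, we have $K\ge(\log n)^{1+c}$. Thus $n^Ce^{-cK}\to0$ for all constants $c,C>0$.

*Step 1: The likelihood is a mixture of products.* Put $A_{N+1}=1$ and $z_r=A_{r+1}S_r$, so that $|z_r|\le1/10$. By (11), the full likelihood ratio is $\Lambda_{N+1}$, where $\Lambda_{r+1}=\Lambda_r+z_r\Lambda_{r-1}$ and $\Lambda_0=\Lambda_1=1$. Hence

$$\Lambda_{N+1}=\sum_I\prod_{r\in I}z_r,$$

where $I$ runs over the subsets of $\{1,\dots,N\}$ with no two consecutive elements.

Toss fair coins $\epsilon_0,\dots,\epsilon_N$, and let $\mathcal A=\{r:\epsilon_{r-1}=1,\ \epsilon_r=0\}$. Then $P(I\subset\mathcal A)=4^{-|I|}$ for the subsets just described, and it is zero for all other subsets. Therefore

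$$\frac{dP_{\omega,s}}{dP_0}=E_\epsilon\prod_{r\in\mathcal A}(1+4z_r). \tag{21}$$

The random set $\mathcal A$ is an instance of Shearer's (1985) measure on a path.

Truncate the series (8) at $l=K$, and write $\tilde q_t$, $\tilde\mu_j$ and $\tilde z_r$ for the resulting quantities. By (6) and (20), $|z_r-\tilde z_r|\le Ce^{-cK}$. Replacing $z_r$ by $\tilde z_r$ multiplies (21) by $1+O(ne^{-cK})$.

Given the returns, $\tilde z_r$ depends only on the states in epochs $r-1$ and $r$. We call these two epochs its *window*. The windows of distinct elements of $\mathcal A$ are disjoint.

*Step 2: Every term contains a whole block.* Regard (9) as a Laurent polynomial in $\chi_1,\dots,\chi_M$, using $\operatorname{Re}\chi_l=(\chi_l+\chi_l^{-1})/2$. Its constant term is 1. The coefficient of the monomial $\chi_l^{-1}$ is $-c_*M^{-1/2}/2$ for $l\le M$. So the constant term of $w_t(1+\sum_{l=1}^K\beta^l\chi_l)$ is

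$$1-\tfrac12c_*M^{-1/2}\sum_{l=1}^M\beta^l=0 .$$

It follows that $w_t-1$ and $w_t\tilde q_t/\chi_0$ are linear combinations of nonconstant monomials $\prod_{l=1}^K\chi_l^{\sigma_l}$ with $\sigma_l\in\{-1,0,1,2\}$. The absolute values of the coefficients sum to at most $C$ and $C\delta$, respectively.

In such a monomial, let $l$ be the largest index with $\sigma_l\ne0$. Block $b-l+1$ enters only through $\chi_l^{\sigma_l}$. We call it the *pivot*. The monomial, with or without the factor $\chi_0$, equals a known constant of modulus one times

$$\exp\Big\{2\pi\mathrm i\Big\langle s,\ x_0+\sigma_l\sum_{t'\in\text{pivot}}\psi(Z_{t'})\Big\rangle\Big\}, \tag{22}$$

where $x_0$ is a known function of the other states in the window.

A uniform state is central with probability $1/2$. The bound on $\sin x/x$ therefore gives $|Ee^{2\pi\mathrm i\sigma_l\langle s,\psi(Z)\rangle}|\le1-cK^{-2\alpha}$. By (6), the mean of (22) has modulus at most $(1-cK^{-2\alpha})^k\le e^{-K}$.

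Given the returns, (10) and (20) show that

$$\tilde z_r=\sum_{j=1}^\ell a_j(w_{(j)}-1)+\sum_{j=1}^\ell a_j'w_{(j)}\tilde\mu_j,\qquad \sum_j|a_j|\le6,\quad\sum_j|a_j'|\le C\ell, \tag{23}$$

with known coefficients $a_j$ and $a_j'$. In particular, the mean of $\tilde z_r$ over uniform states is $O(e^{-K})$.

*Step 3: Sampling one window.* Fix the returns. Split (23) into terms of two kinds. Keep each $a_j(w_{(j)}-1)$ whole. Expand the second sum into terms $\operatorname{Re}(\text{coefficient}\times\text{expression (22)})$. For any one term, we can generate uniform states in the window together with an estimate of that term, as follows.

For a term of the second kind, draw all states outside the pivot. Generate the pivot by Lemma A.3, and replace (22) by the label. The estimate is bounded by twice the modulus of the coefficient.

For a term of the first kind, draw all states outside blocks $b,\dots,b-M+1$. Generate these blocks in that order by Lemma A.3, with $\sigma=1$ and fresh samples, to obtain labels for $\chi_1,\dots,\chi_M$. Each new block is independent of everything generated before it. Hence the labels are conditionally independent given all the states, with the conditional means given by the lemma. Substitute them for the $\chi_l$ in (9), which is affine in each $\operatorname{Re}\chi_l$. The estimate is bounded by $|a_j|/120$.

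The bounds for all terms sum to at most $6/120+C\ell\delta$, which is at most $1/10$ for small $c_1$. Select one term with probability proportional to its bound. Run its procedure and divide the estimate by the selection probability. (If all bounds are zero, draw uniform states and use the estimate zero.)

This produces uniform states $Z$ and a number $\hat z$ with $|\hat z|\le1/10$. On structured samples, $E(\hat z\mid Z)=\tilde z_r$ whenever all $2K$ blocks of the window are good. On unstructured samples, $E(\hat z\mid Z)=0$.

Accept the window with probability $(1+4\hat z)/2$, and otherwise repeat. The accepted window has density proportional to $1+4E(\hat z\mid Z)$. On unstructured samples it is exactly uniform. On structured samples its density is within $Ce^{-K}$ of $1+4\tilde z_r$ in $L_1$, by Step 2 and the probability bound for good blocks.

*Step 4: The simulator.* Draw the returns from $P_0$ and draw $\mathcal A$. For each $r\in\mathcal A$, generate its window by Step 3 with fresh samples. Draw the remaining states uniformly, and output dates $1,\dots,n$.

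On unstructured samples the output has law $P_0$. On structured samples, the windows are independent given the returns and $\mathcal A$. Summing their $L_1$ errors and using (21), the output is within $Cne^{-cK}=o(1)$ of $P_{\omega,s}$.

Every rejection loop succeeds with probability at least $cK^{-\alpha}$ per attempt. Stop each loop after $n$ attempts. The number of operations is then polynomial, and the law changes by $o(1)$. The operations evaluate explicit piecewise smooth functions and compare continuously distributed quantities with thresholds. In particular, each $g_i$ is a wrapped density of a sum of uniforms, which is an explicit piecewise polynomial. With polynomially many additional bits, a comparison or an output bit differs from its exact value with total probability $o(1)$. □

### Proof of Theorem 2.3

Use the families $\{P_{\omega,s}:s\in\{-1,1\}^K\}$ for $\omega=K^{-1/2}$ and $\omega=\pi/2$, enlarged as in the proof of Proposition 3.1 if necessary. They lie in $\mathcal M_n(a)$ and have the stated limits.

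Compose a polynomial-time test with the simulator of Proposition 3.2. The running time is $n^{O(1)}\le\exp(K^b)$ for some $b<1$. Suppose that the test distinguishes either mixture from $P_0$ with an advantage bounded away from zero along a subsequence of $n$. Then the composition, given $n$ as advice, contradicts Assumption B. This proves the statement about tests.

Given an estimator, clip $\check\Gamma_{21}$ to $[0,1]$ and call the result $\gamma^*$. Consider the test that draws an independent uniform $Z'$ and rejects with probability $\gamma^*(Z')$. Let $\pi_1$ and $\pi_2$ be its average rejection probabilities over the two families. We have just shown that $\pi_1-\pi_2\to0$.

On the first family $\Gamma_{21}\to0$ uniformly, so the average of $E\min\{1,\|\check\Gamma-\Gamma\|_2\}$ is at least $\pi_1-o(1)$. On the second family $\Gamma_{21}\to1$ uniformly, so the average is at least $1-\pi_2-o(1)$. One of these two averages is at least $1/2-o(1)$. □

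### Proof of Theorem 2.4

(i) The proof of Theorem 2.2 uses $a<2\alpha+1$ only through Proposition 2.1, which also covers $\kappa=1$.

(ii) Start from $f^{(0)}=0$. Let $\bar f_t$ denote the projection of $f_t$ on the ball of radius $L$, with $\bar f_0=0$. Put $X_t^{(j)}=((\bar f_{t-1}^{(j-1)})^\top,\mathbb U_{t-1}^\top)^\top$. Let $\vartheta_j$ minimize $\|u-\vartheta X^{(j)}\|_n^2$ over $\Theta$, and set $f^{(j)}=\vartheta_jX^{(j)}$. Stop at $j_*=\lceil2H\log n\rceil+1$. Each step is a convex quadratic program of polynomial size.

The sequences generated by arbitrary $(\vartheta_1,\dots,\vartheta_j)\in\Theta^j$ are bounded by $C$. They have at most $Cj_*J$ parameters and are $C^{j_*}$-Lipschitz in them. Apply Lemma A.1 with $\eta=1/(8H)$ for each $j\le j_*$, and compare $\vartheta_j$ with $\theta_J$.

Write $x_j=\|f^{(j)}-q\|_n$. By A1, $\|\theta_JX^{(j)}-q\|_n\le(1-1/H)x_{j-1}+C\varepsilon_n$. So, with high probability,

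$$x_j\le\Big(\frac{1+\eta}{1-\eta}\Big)^{1/2}\Big(1-\frac1H\Big)x_{j-1}+(\log n)^C\varepsilon_n\le\Big(1-\frac1{2H}\Big)x_{j-1}+(\log n)^C\varepsilon_n .$$

Hence $x_{j_*}+x_{j_*-1}\lesssim\varepsilon_n$. Finally,

$$(\vartheta_j-\theta)(Z_t)X_t=(f_t^{(j)}-q_t)-\Gamma_{\vartheta_j}(Z_t)(\bar f_{t-1}^{(j-1)}-q_{t-1}).$$

Taking $j=j_*$ and applying Lemma A.2 gives $\|\vartheta_{j_*}-\theta\|_2\lesssim\varepsilon_n$. □
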